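\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\qed}{\hfill\rule{7pt}{7pt}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\arccot}{arccot}

\title{Hedging against an unknown volatility profile}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\section{Introduction}
This article determines the regret of hedging in continuous time when
the instruments have different volatilities and nobody knows in advance
which of them will be the volatile ones. We give a formula for the
minimax regret, with the right leading constant, and an explicit strategy
that attains it.

We use the framework of Freund~\cite{Freund09}. A hedger spreads one
unit of weight over $N$ instruments whose log prices are It\^o processes,
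and compares the resulting gain with that of the best instrument, or of
the top $\epsilon$-quantile. For the NormalHedge
algorithm~\cite{CFH09}, Freund gives a regret bound of order
$\sqrt{(1+\ln(1/\epsilon))\int_0^tV^M}$, where $V^M$ is the largest
instantaneous variance in the market. The drift does not enter, and
neither do the other $N-1$ variances. One volatile instrument among $N-1$
calm ones is charged as much as $N$ volatile instruments. We ask what
the regret is as a function of \emph{all} the variances.

Call the accumulated variance $S^i_t$ of instrument $i$ its
\emph{clock}, and call the sorted list of clocks
$S^{(1)}\ge\dots\ge S^{(N)}$ the \emph{volatility profile}. Let
$\sigma^2=S^{(1)}$, let $n(a)$ be the number of clocks that exceed $a$,
and let $\check\ell$ be the greatest convex minorant of $\ln^+n(a)$ on
$[0,\sigma^2]$. The answer is
\begin{equation}\label{eqn:formula}
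D=\int_0^{\sigma^2}\sqrt{-2\check\ell'(a)}\;da .
\end{equation}
Our strategy, ProfileHedge, is told neither the horizon nor anything
about the volatilities. With probability one, at all times, its regret to
the best instrument is at most
\[
D+C\sigma\sqrt{\ln(2+D/\sigma)},
\]
where $D$ and $\sigma$ are computed from the profile realized so far and
$C$ is a universal constant. Conversely, for \emph{every} profile there is a
market with exactly that profile in which every strategy, even one that
knows the profile, has expected regret at least
$D-C\sigma\sqrt{\ln(2+D/\sigma)}$. The same holds for the regret to the
$j$th best instrument, with $n(a)/j$ in place of $n(a)$. The upper bound
also holds in discrete time, up to an additive term that does not grow
with the number of steps.

Here are three cases. If all clocks equal $t$ then $\check\ell$ is a
straight line and $D=\sqrt{2t\ln N}$. If $S^{(k)}=tk^{-\alpha}$ for a
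fixed $\alpha>0$ then the regret is $O(\sqrt t)$, however large $N$ is.
Finally let $S^{(k)}=1/(2+2\ln k)$. One might expect the hardest market
to consist of independent Brownian motions with these variances, and
their expected maximum is bounded. But the minimax regret is
$(1+o(1))\ln\ln N$. The hardest market is a knockout tournament, in which
an instrument stays volatile only as long as it does well.

Existing bounds that adapt to variance do not capture the profile.
Cesa-Bianchi, Mansour and Stoltz~\cite{CMS07}, Koolen and van
Erven~\cite{KvE15} and, most recently, Freund et al.~\cite{FHPQW26}
measure variance relative to the hedger's own gain. Closest to our
setting, Chen, Luo and Wei~\cite{CLW21} bound the regret to instrument
$i$ over $T$ discrete steps by $O(\sqrt{S^i\ln(NT)}+\ln(NT))$. Such bounds
can be smaller than ours on particular paths, for instance when the winner
is calm, but they keep the factor $\sqrt{\ln N}$ when the winner is one
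of a few volatile instruments. Multi-scale algorithms~\cite{BDHN17,FKMS17}
can favor the volatile instruments through a prior, provided that they
are identified in advance. In continuous time, Harvey, Liaw and
Portella~\cite{HLP22} study unit volatilities. They improve the constant
in the quantile bound and obtain $(1+o(1))\sqrt{2t\ln N}$ at all times
for independent Brownian motions. Our theorem gives this rate for arbitrary
correlations and drifts, but we claim no priority for the case of equal
clocks. What is new, to our knowledge, is formula~(\ref{eqn:formula}) and
the fact that one strategy attains it for all profiles.

\section{Hedging with unequal volatilities}
Let $N\ge2$ and let $X=(X^1,\ldots,X^N)$ be a continuous semimartingale
with $X_0=0$. The clock of instrument $i$ is its quadratic variation
$S^i_t=\langle X^i\rangle_t$, which is a function of its past prices.
For an It\^o process it is the time integral of the instantaneous
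variance, so $\max_iS^i_t\le\int_0^tV^M$. A strategy is a predictable
process $P_t$ with values in the probability simplex. Its gain and its
regret to the $j$th best instrument are
\[
G_t=\int_0^tP\cdot dX,\qquad R^{(j)}_t=X^{(j)}_t-G_t,
\]
where $X^{(1)}_t\ge\dots\ge X^{(N)}_t$ are the sorted log prices. This
is the gain used in~\cite{Freund09}. The log wealth of a continuously
rebalanced portfolio exceeds $G_t$ by a nonnegative It\^o correction, so our
upper bounds apply to it too. Our lower bounds concern $G_t$.

Throughout, $C$ denotes a universal constant whose value may change from
line to line. A \emph{budget} is a bounded nonincreasing function
$\ell\ge0$ on an interval $[0,s)$. A function $u\ge0$ is \emph{feasible}
if $\frac12\int_a^su^2\le\ell(a)$ for all $a\in[0,s)$, and we put
\[
D(\ell,s)=\sup\Big\{\int_0^su:\ u\text{ feasible}\Big\}.
\]
For a vector of clocks $S\in[0,\infty)^N$ let $\sigma=\max_i\sqrt{S^i}$
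and
\[
n_S(a)=\#\{i:S^i>a\},\quad
\ell_j(a)=\ln^+\frac{n_S(a)}j,\quad
D_j(S)=D(\ell_j,\sigma^2),\quad
\Err_j(S)=\sigma\sqrt{\ln\Big(2+\frac{D_j(S)}\sigma\Big)},
\]
with $\Err_j(0)=0$. To see why this is natural, recall that a Brownian
motion imitates the drift $u$ from time $a$ onward with probability about
$\exp(-\frac12\int_a^s u^2)$. Only $n_S(a)$ instruments get to try, and $j$
of them have to succeed.

The first lemma shows that $D_1$ is the quantity~(\ref{eqn:formula}).

\begin{lemma}\label{lem:D}
\begin{enumerate}
\item[(i)] $D$ is nondecreasing in $\ell$ and in $s$. For constants
$c,\delta\ge0$ we have $D(c^2\ell,s)=cD(\ell,s)$ and
$D(\ell+\delta,s)\le D(\ell,s)+\sqrt{2\delta s}$.
\item[(ii)] If $s\le \tilde s+\delta$ and $\ell(a+\delta)\le\tilde\ell(a)$ for
$0\le a<s-\delta$, then $D(\ell,s)\le D(\tilde\ell,\tilde s)+\sqrt{2\delta\ell(0)}$.
\item[(iii)] Let $\ell$ be right-continuous with finitely many values.
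Let $\check\ell$ be the greatest convex function on $[0,s]$ that is at most
$\ell$ on $[0,s)$ and vanishes at $s$. Then the supremum is attained at
$u=\sqrt{-2\check\ell'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Monotonicity and scaling are clear. If $u$ is feasible for
$\ell+\delta$, set it to zero on a final interval on which
$\frac12\int u^2=\delta$, or everywhere if there is no such interval. The
result is feasible for $\ell$, and by Cauchy--Schwarz we lose at most
$\sqrt{2\delta s}$. For (ii), replace $u$ by $u(\cdot+\delta)$, extended by
zero, and bound the discarded part in the same way.

For (iii) we may shorten the interval so that $\ell>0$ on $[0,s)$. Then
$\check\ell$ is piecewise linear and strictly decreasing, and it equals
$\ell$ at each of its vertices $0=a_0<a_1<\cdots$ in $[0,s)$. The function
$u$ is feasible, with equality at these vertices, and
$1/u=\sum_lc_l{\bf 1}_{[a_l,s)}$ with $c_l>0$. So every feasible $w$ has
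\[
\int_0^sw\le\int_0^s\Big(\frac u2+\frac{w^2}{2u}\Big)
=\frac12\int_0^su+\sum_l\frac{c_l}2\int_{a_l}^sw^2
\le\frac12\int_0^su+\sum_l\frac{c_l}2\int_{a_l}^su^2=\int_0^su .
\]
\end{proof}

Both of our bounds will perturb $\sqrt\ell$ by a constant. The next lemma
says what that costs.

\begin{lemma}\label{lem:perturb}
Fix $S$ and $j$ and write $\ell=\ell_j$. For $l=0,1,\ldots$ let
$\Delta_l$ be the length of the interval $I_l=\{a:4^l\le\ell(a)<4^{l+1}\}$.
Then
\begin{enumerate}
\item[(i)] $\sum_l2^l\sqrt{\Delta_l}\le D_j\le\sqrt2\,\sigma+\sqrt8\sum_l2^l\sqrt{\Delta_l}$,
\item[(ii)] $\sum_l\sqrt{\Delta_l}\le C\Err_j$,
\item[(iii)] $D\big((\sqrt\ell+c)^2,\sigma^2\big)-D\big((\sqrt\ell-c)_+^2,\sigma^2\big)\le C(1+c)^2\Err_j$
for all $c\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function equal to $2^l/\sqrt{\Delta_l}$ on each nonempty $I_l$ and to zero
elsewhere is feasible, since $\frac12\sum_{l'\le l}4^{l'}\le4^l$. This is
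the first inequality in (i). The second is Cauchy--Schwarz on each $I_l$
and on $\{\ell<1\}$. Splitting the sum in (ii) at $l=L$ bounds it by
$\sigma\sqrt L+2^{-L}D_j$, and we take $L=\lceil\log_2(2+D_j/\sigma)\rceil$.

For (iii), let $u$ be feasible for $(\sqrt\ell+c)^2$. Put
$w=(1-2c2^{-l})_+u$ on $I_l$ and $w=0$ elsewhere. The multiplier is
nonincreasing in $a$. So for $a\in I_l$ and $x=\sqrt{\ell(a)}\ge2^l$,
\[
\Big(\frac12\int_a^{\sigma^2}w^2\Big)^{1/2}\le(1-2c/x)_+(x+c)\le(x-c)_+ ,
\]
and $w$ is feasible for the smaller budget. By Cauchy--Schwarz,
\[
\int(u-w)\le\sqrt2\,\sigma(1+c)+\sum_l2c2^{-l}\sqrt{2\Delta_l}\,(2^{l+1}+c),
\]
and (ii) completes the proof.
\end{proof}

Part (i) gives a simple estimate of $D_1$. For $j=1$ we have
$\sum_{l'\ge l}\Delta_{l'}=S^{(k_l)}$, where $k_l=\lceil\exp(4^l)\rceil$ and
$S^{(k)}=0$ for $k>N$. Hence, up to universal factors,
\[
\sigma+D_1\ \asymp\ \sigma+\sum_l2^l\sqrt{S^{(k_l)}}
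\ \asymp\ \sigma+\sum_{k\ge2}\frac{\sqrt{S^{(k)}}}{k\sqrt{\ln k}} .
\]

\section{ProfileHedge}
The strategy has one input, the rank $m\in\{1,\ldots,N\}$ at which it
aims. To compete with the best instrument take $m=1$. We measure a weight
$p\in(0,1]$ by $y(p)=\ln\frac1{mp}$. Define
\[
\omega(y)=\sqrt{1+|y|},\qquad h(y)=\int_0^y\Big(1+\frac1{\omega(x)}\Big)dx,
\]
and, for $k=1,\ldots,N$,
\[
z_k=\ln\frac km,\qquad y_k=z_k+4\ln(4+|z_k|),\qquad
\lambda_k=\max_{y\le y_k}\big(h(y)+10\,\omega(y)\big).
\]
All three sequences are nondecreasing. On a first reading one may take
$h(y)\approx y$ and $\lambda_k\approx z_k$, so that
$\lambda_k-h(y(p))\approx\ln(kp)$. For a vector of clocks $S$ and
$0\le s\le\max_iS^i$ let
\begin{align*}
H(v,s,S)&=D\big((\lambda_{n_S(\cdot)}-v)_+,\,s\big),\\
Q(p,s,S)&=H\big(h(y(p)),s,S\big)+\sqrt s\,\arccot y(p),\qquad Q(0,s,S)=0,
\end{align*}
where $\arccot$ takes values in $(0,\pi)$. By Lemma~\ref{lem:D}, $Q$ can
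be computed from a convex hull in the plane. By the same lemma it is jointly
continuous, and nondecreasing in $p$, in $s$ and in each $S^i$. For
vectors $p$ and $s$ put
\[
\Psi(p,s,S)=\sum_{i=1}^N\int_0^{p^i}Q(r,s^i,S)\,dr ,
\]
which is convex in $p$. \emph{ProfileHedge} plays the probability vector
\begin{equation}\label{eqn:strategy}
P_t=\arg\max_p\ \big[\,p\cdot X_t-\Psi(p,S_t,S_t)\,\big].
\end{equation}
Ties can occur only while some clock is zero, and are resolved by taking
the maximizer of largest entropy. The weights are a function of the
current prices and clocks, so no stochastic differential equation has to be
solved to define them.

When all clocks are positive, (\ref{eqn:strategy}) says that
$Q(P^i_t,S^i_t,S_t)=(X^i_t-g)_+$ for a number $g$ that normalizes the
weights. Thus $Q(p,s,S)$ is the lead that an instrument with clock $s$
needs in order to get weight $p$. If all clocks equal $s$ then
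$Q\approx\sqrt{2s\ln(Np)}$, and for the leading instruments
$P^i\approx\frac1N\exp((X^i-g)^2/2s)$, which is the Gaussian shape of
NormalHedge.

\section{Analysis}
We first prove a deterministic inequality for small steps and then pass
to the limit. In the next two lemmas $S$ is fixed and omitted from the
notation. The role of a learning rate is played by
\[
\eta(v,s)=\inf_{0\le a<s}\sqrt{\frac{2(\lambda_{n(a)}-v)_+}{s-a}},
\qquad\eta(v,0)=\infty ,
\]
which is nonincreasing in $v$.

\begin{lemma}\label{lem:deriv}
For each $v$, $\partial_sH(v,s)\ge\eta(v,s)/2$ for almost all $s$. For each
$s$, $-\partial_vH(v,s)=1/\eta(v,s)$ for almost all $v$ with $\eta(v,s)>0$.
\end{lemma}

\begin{proof}
Where $\eta=0$ the first claim is monotonicity, and $H(v,0)=0$.
Suppose that $s>0$ and $\eta(v,s)>0$. The infimum is then attained at
some $a\in\{0,S^1,\ldots,S^N\}$, and we take the largest such $a$. The
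segment from $(a,\lambda_{n(a)}-v)$ to $(s,0)$ is part of the convex
minorant, so Lemma~\ref{lem:D}(iii) gives
\[
H(v,s)=K_a+\sqrt{2(\lambda_{n(a)}-v)(s-a)} .
\]
Here $K_a$ is determined by the slopes of the lower convex hull of the
points $(a',\lambda_{n(a')})$, $a'\le a$, and does not depend on $v$ or
$s$. When one of $v,s$ varies, $a$ changes only finitely often, because
two candidates are compared by the sign of an affine function of that
variable. Differentiating between the changes gives both claims.
\end{proof}

The strategy will lose a little on instruments of very small weight. The
loss is measured by
\[
\rho_k=\frac1me^{-y_k}(1+y_k^2).
\]
The function $e^{-y}(1+y^2)$ is nonincreasing, so $\rho_k$ is
nonincreasing in $k$. Since $|y_k|\le2(4+|z_k|)$, we have
$\rho_k\le5k^{-1}(4+|z_k|)^{-2}$. For each integer $l$, the sum of $1/k$
over those $k$ with $l\le z_k<l+1$ is at most $2$. Therefore
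\begin{equation}\label{eqn:rho}
\sum_k\rho_k\le20\sum_{l\ge0}(4+l)^{-2}\le7 .
\end{equation}

\begin{lemma}\label{lem:step}
Let $b>0$ and $\beta\ge10b\sqrt{9+2\ln N}$, and put
$\psi(p,s)=\int_0^pQ(r,s)\,dr+\beta p\ln p$. If $p,q\in(0,1]$,
$|\xi|\le b$ and $0\le s\le s+\xi^2\le\max_iS^i$, then
\[
(q-p)\xi\le\psi(q,s+\xi^2)-\psi(p,s)-(q-p)\psi_p(p,s)
+\int_s^{s+\xi^2}\frac{\rho_{n(a)}}{2\sqrt a}\,da .
\]
\end{lemma}

\begin{proof}
Let $B=\psi(q,s)-\psi(p,s)-(q-p)\psi_p(p,s)\ge0$. As $\psi$ is
nondecreasing in $s$, we may assume that $(q-p)\xi>B$. For almost all $r$,
\begin{equation}\label{eqn:curv}
r\,\psi_{pp}(r,s)=h'(y(r))\,\big|\partial_vH(h(y(r)),s)\big|
+\frac{\sqrt s}{1+y(r)^2}+\beta .
\end{equation}
Let $J$ be the interval between $p$ and $q$, let $r^*=\max(p,q)$, and let
$\gamma\le r^*/\beta$ be the essential supremum of $1/\psi_{pp}(\cdot,s)$ on $J$.
The increment of a monotone function is at least the integral of its
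derivative, so $B\ge(q-p)^2/(2\gamma)$. It follows that
\begin{equation}\label{eqn:stable}
(q-p)\xi-B\le\gamma\xi^2/2\qquad\text{and}\qquad|q-p|\le2\gamma b\le2br^*/\beta .
\end{equation}
By Lemma~\ref{lem:deriv},
$\psi(q,s+\xi^2)-\psi(q,s)\ge\frac12\int_s^{s+\xi^2}\!\int_0^q\eta(h(y(r)),a)\,dr\,da$.
So it is enough to show, for each $a\in(s,s+\xi^2)$ and with $k=n(a)$, that
\begin{equation}\label{eqn:goal}
\gamma\le\int_0^q\eta(h(y(r)),a)\,dr+\frac{\rho_k}{\sqrt a}.
\end{equation}

Suppose first that $y(r^*)\ge y_k$. Since $\sqrt s+\beta\ge\sqrt a$, the
last two terms of~(\ref{eqn:curv}) show that almost everywhere on $J$
\[
\frac1{\psi_{pp}(r,s)}\le\frac{e^{-y(r)}(1+y(r)^2)}{m\sqrt a}\le\frac{\rho_k}{\sqrt a},
\]
which gives~(\ref{eqn:goal}).

Now suppose that $y^*=y(r^*)<y_k$. Write $\omega^*=\omega(y^*)$,
$v^*=h(y^*)$ and $\eta^*=\eta(v^*,a)$. By the definition of $\lambda_k$,
\begin{equation}\label{eqn:gap}
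\lambda_{n(a')}-v^*\ge\lambda_k-v^*\ge10\,\omega^*\qquad\text{for all }a'<a .
\end{equation}
We have $|y^*|\le8+2\ln N$, so $\beta\ge10b\,\omega^*$, and
(\ref{eqn:stable}) gives $|q-p|\le r^*/(5\omega^*)$. Thus each $r\in J$ has
$y^*\le y(r)\le y^*+1$. Since $1\le h'\le2$, the number $v=h(y(r))$ lies in
$[v^*,v^*+2]$. By~(\ref{eqn:gap}) and $\sqrt{a-a'}\le\sqrt{(s-a')_+}+b$,
\[
\frac1{\eta^*}\le\frac1{\eta(v,a)}
=\sup_{a'<a}\sqrt{\frac{a-a'}{2(\lambda_{n(a')}-v)}}\le\frac1{\eta(v,s)}+b .
\]
As $\beta\ge bh'$, Equation~(\ref{eqn:curv}) and Lemma~\ref{lem:deriv} give
$r\psi_{pp}(r,s)\ge h'(y(r))/\eta^*$ almost everywhere on $J$. Also
$\omega(y(r))\le\sqrt2\,\omega^*$, so that
$1/h'(y(r))\le1-1/(1+\sqrt2\,\omega^*)\le1-2/(5\omega^*)$. We conclude that
\[
\gamma\le r^*\eta^*\Big(1-\frac2{5\omega^*}\Big).
\]
On the other hand, every $r\le r^*$ has
$v^*\le h(y(r))\le v^*+2\ln(r^*/r)$. By~(\ref{eqn:gap}), and because
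$\sqrt{x_+}\ge x$ for $x\le1$,
\[
\eta^*\Big(1-\frac{\ln(r^*/r)}{5\omega^*}\Big)\le\eta(h(y(r)),a)\le\eta^* .
\]
Since $\int_0^{r^*}\ln(r^*/r)\,dr=r^*$, we obtain
\[
\int_0^q\eta(h(y(r)),a)\,dr\ge r^*\eta^*\Big(1-\frac1{5\omega^*}\Big)-(r^*-q)\eta^*
\ge r^*\eta^*\Big(1-\frac2{5\omega^*}\Big),
\]
and~(\ref{eqn:goal}) holds in this case too.
\end{proof}

When these inequalities are summed, the $k$th instrument whose clock passes a
given level is charged at most $\rho_k$ there. This is why the total charge does
not depend on $N$.

\begin{lemma}\label{lem:discrete}
Let $b,\beta$ be as in Lemma~\ref{lem:step} and let
$\xi_1,\xi_2,\ldots\in[-b,b]^N$. Put $x_t=\sum_{t'\le t}\xi_{t'}$,
$s^i_t=\sum_{t'\le t}(\xi^i_{t'})^2$ and $\bar s^i_t=s^i_t+b^2$. Let $p_t$
maximize
\[
f_t(p)=p\cdot x_t-\Psi(p,s_t,\bar s_t)-\beta\sum_ip^i\ln p^i
\]
over the simplex. Then for every $T$ and every probability vector $q$,
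\[
q\cdot x_T-\sum_{t=1}^Tp_{t-1}\cdot\xi_t\le
\Psi(q,s_T,\bar s_T)+7\max_i\sqrt{s^i_T}+\beta\ln N .
\]
\end{lemma}

\begin{proof}
The entropy term makes each maximizer unique and interior. Fix $t$ and
define $\psi$ and $n$ using $S=\bar s_{t-1}$. By optimality,
$x^i_{t-1}-\psi_p(p^i_{t-1},s^i_{t-1})$ does not depend on $i$. Apply
Lemma~\ref{lem:step} to $(p^i_{t-1},p^i_t,\xi^i_t,s^i_{t-1})$ and sum over $i$:
\[
p_t\cdot x_t-\sum_i\psi(p^i_t,s^i_t)\le f_{t-1}(p_{t-1})+p_{t-1}\cdot\xi_t
+\sum_i\int_{s^i_{t-1}}^{s^i_t}\frac{\rho_{n(a)}}{2\sqrt a}\,da .
\]
The left side is at least $f_t(p_t)$, because $\bar s_t\ge\bar s_{t-1}$ and $Q$ is
nondecreasing in $S$.

Now sum over $t$. Say that instrument $i$ crosses level $a$ at step $t$ if
$s^i_{t-1}\le a<s^i_t$, and list the instruments in the order in which they
cross $a$, breaking ties arbitrarily. If the $k$th of them crosses at step $t$,
then the first $k$ all have $\bar s^i_{t-1}\ge s^i_t>a$, so
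$n_{\bar s_{t-1}}(a)\ge k$. By~(\ref{eqn:rho}) the integrands at level $a$
add up to at most $7/(2\sqrt a)$, and the integrals add up to at most
$7\max_i\sqrt{s^i_T}$. Finally $f_0(p_0)=\beta\ln N$ and
$f_T(p_T)\ge q\cdot x_T-\Psi(q,s_T,\bar s_T)$.
\end{proof}

For the passage to continuous time we need two standard facts,
from~\cite{Protter05} (Chapter II, Theorem 22 and Chapter IV, Theorem 32).

\begin{theorem}\label{thm:quoted}
Let $Y$ be a continuous semimartingale with $Y_0=0$. The sums of squared
increments of $Y$ along partitions by stopping times converge to
$\langle Y\rangle$ as the mesh tends to zero. If uniformly bounded
predictable processes $K^n$ converge pointwise to $K$ almost surely, then
$\int K^ndY$ converges to $\int K\,dY$. Both limits hold in probability,
uniformly on bounded time intervals.
\end{theorem}

The following is our main upper bound.

\begin{theorem}\label{thm:upper}
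With probability one, for all $t\ge0$ and all $j$, ProfileHedge with target
rank $m$ satisfies
\[
R^{(j)}_t\le D_j(S_t)+C\Err_j(S_t)+C\sigma_t\,|\ln(j/m)|^{1/4},
\]
where $\sigma_t=\max_i\sqrt{S^i_t}$. In particular
$R^{(m)}_t\le D_m(S_t)+C\Err_m(S_t)$. For $j\le m$ we also have
$R^{(j)}_t\le\sigma_t\big(\sqrt{2\ln(N/j)}+C\big)$.
\end{theorem}

\begin{proof}
Fix $\beta>0$, and let $P^\beta_t$ be the maximizer in~(\ref{eqn:strategy})
when $\beta$ times the entropy of $p$ is added to the objective. For small
$b$, partition time by starting a new step whenever $b$ units of time have
passed or some log price has moved by $b$. Apply Lemma~\ref{lem:discrete} to
the increments of $X$, holding the weights constant during each step. By
Theorem~\ref{thm:quoted}, along some sequence $b\to0$ the discrete clocks
converge to $S$ almost surely and locally uniformly. The objective is jointly
continuous and its maximizer is unique, so the weights converge pointwise
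to $P^\beta$. Theorem~\ref{thm:quoted} then gives, almost surely, for all $t$
and $q$,
\[
q\cdot X_t-\int_0^tP^\beta\cdot dX\le\Psi(q,S_t,S_t)+7\sigma_t+\beta\ln N .
\]
The entropy of $P^\beta_t$ is at least that of $P_t$, and every limit point of
$P^\beta_t$ as $\beta\to0$ is a maximizer in~(\ref{eqn:strategy}). Hence
$P^\beta_t\to P_t$. So $P$ is predictable, and another use of
Theorem~\ref{thm:quoted} gives $q\cdot X_t-G_t\le\Psi(q,S_t,S_t)+7\sigma_t$.

Let $q$ be uniform on the $j$ best instruments. Since $y(1/j)=z_j$ and $Q$ is
monotone,
\begin{equation}\label{eqn:master}
R^{(j)}_t\le D\big((\lambda_{n_{S_t}(\cdot)}-h(z_j))_+,\ \sigma_t^2\big)+(7+\pi)\sigma_t .
\end{equation}
It remains to estimate this budget. We have $|h(y)-y|\le2\omega(y)$ and
$\omega(y)\le\omega(y')+\sqrt{|y-y'|}$, and $12\sqrt x-x\le36$ for $x\ge0$.
Therefore $\lambda_k\le y_k+12\omega(y_k)+36\le z_k+C\omega(z_k)$. For $k\ge j$
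this gives
\[
\lambda_k-h(z_j)\le\ln(k/j)+C\sqrt{\ln(k/j)}+C\omega(z_j),
\]
and for $k<j$ we use $\lambda_k\le\lambda_j$. So the budget
in~(\ref{eqn:master}) is at most $(\sqrt{\ell_j}+C)^2+C\sqrt{|z_j|}$. The first
bound follows from Lemmas~\ref{lem:D}(i) and~\ref{lem:perturb}(iii). If
$j\le m$ then $\ell_j$ and $|z_j|$ are both at most $\ln(N/j)$. The budget is then at
most the constant $(\sqrt{\ln(N/j)}+C)^2$, which gives the last bound.
\end{proof}

With $m=N$ and $\epsilon=j/N$ the last bound reads
$\sigma_t(\sqrt{2\ln(1/\epsilon)}+C)$ for all quantiles at once. This is the
guarantee of~\cite{Freund09} with the optimal leading constant and with the
maximum moved outside the time integral.

In discrete time, for arbitrary gains in $[-b,b]$, we can use
Lemma~\ref{lem:discrete} directly, with $\beta=10b\sqrt{9+2\ln N}$. All budgets are at
most $C\ln N$, so by Lemma~\ref{lem:D}(ii) replacing $\bar s_T$ by $s_T$ costs
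at most $Cb\sqrt{\ln N}$. The bounds of Theorem~\ref{thm:upper} therefore hold
with $S^i$ equal to the sum of squared gains and with one more term,
$Cb\ln^{3/2}N$.

\section{Lower bounds}

\begin{theorem}\label{thm:lower}
Let $S\in[0,\infty)^N$, $1\le j\le N$ and $T=2\sigma^2$. There is an It\^o
process $X$ with no drift and with volatilities at most one, such that $S_T$ is
always a permutation of $S$ and every strategy has
\[
\E R^{(j)}_T\ge D_j(S)-C\Err_j(S).
\]
\end{theorem}

\begin{proof}
In such a market $\E G_T=0$, so we only need to make $\E X^{(j)}_T$ large.
Use the notation of Lemma~\ref{lem:perturb}, and write $I_l=[t_l,t_{l-1})$ with
$t_l=\inf\{a\ge0:\ell(a)<4^{l+1}\}$. Let $u$ be optimal for the budget
$(\sqrt\ell-64)_+^2$ and put $A(a)=\frac12\int_a^{\sigma^2}u^2$. Then
$\int u\ge D_j-C\Err_j$ by Lemma~\ref{lem:perturb}(iii). Moreover $u$ vanishes outside
$\bigcup_{l\ge6}I_l$, and
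\begin{equation}\label{eqn:room}
A(a)+64\cdot2^l\le\ell(a)<4^{l+1}\qquad(a\in I_l,\ l\ge6).
\end{equation}

\emph{The tournament.} If $\ell(0)<4^6$ then $u=0$ and we skip this part.
Otherwise let $0\in I_L$. Group the instruments into teams of $j$, and freeze
those left over. The members of a team follow one Brownian motion until the
team is frozen, and different teams use independent Brownian motions. Rounds
$l=L,L-1,\ldots,6$ are played during the intervals $I_l$, some of which may be
empty. Round $l$ is entered by
\[
M_l=\big\lceil\exp\big(A(t_l)+24\cdot2^l\big)\big\rceil
\]
teams, and all other teams are frozen. There are enough teams to start, since
$M_L\le e^{\ell(0)}\le N/j$. For an entrant with Brownian motion $W$ let
\[
Y_a=\int_{t_l}^au\,dW-\int_{t_l}^au^2 .
\]
The team is frozen when $|Y|$ reaches $8\cdot2^l$. It \emph{qualifies} if this
does not happen during the round and its gain in the round is at least
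$\int_{I_l}u-2\sqrt{\Delta_l}$. The round \emph{fails} if at some time
$a\in I_l$ more than $e^{\ell(a)}=n_S(a)/j$ teams would keep running, or if fewer
than $M_{l-1}$ teams qualify. On failure all teams are frozen at once.
Otherwise the first $M_{l-1}$ qualifiers advance. After round $6$ all teams are
frozen.

\emph{Failure is rare.} Condition on the start of round $l$, and ignore the
freezing on failure, so that the entrants are independent. Give $W$ the drift
$u$ during the round. By the Cameron--Martin formula, the density of the new
law up to time $a$ is $\exp(Y_a+A(t_l)-A(a))$. Under the new law $Y$ is a
martingale with variance at most $8\cdot4^l$, by~(\ref{eqn:room}). The inequalities of
Kolmogorov and Chebyshev show that the team then qualifies with probability at least
$1-\frac18-\frac14\ge\frac12$. Under the original law, therefore,
\begin{align*}
\Pr(\text{still running at }a)&\le\exp\big(A(a)-A(t_l)+8\cdot2^l\big),\\
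\Pr(\text{qualifies})&\ge\tfrac12\exp\big(A(t_{l-1})-A(t_l)-8\cdot2^l\big).
\end{align*}
The number of qualifiers is binomial with mean
$\mu\ge\frac12\exp(A(t_{l-1})+16\cdot2^l)\ge2M_{l-1}$. It is below $M_{l-1}$ with
probability at most $4/\mu\le8\exp(-16\cdot2^l)$.

Next split $I_l$ into at most $4^{l+1}$ intervals, on each of which $A$ drops by
at most one. At the left end $a$ of such an interval the expected number of
running teams is at most $2\exp(A(a)+32\cdot2^l)$. By~(\ref{eqn:room}), too many
teams can be running within the interval only if more than
$\exp(A(a)-1+64\cdot2^l)$ are running at $a$. By Markov's inequality this has
probability at most $6\exp(-32\cdot2^l)$. Altogether round $l$ fails with
probability at most $2^{-l}$, and rounds $L,\ldots,l$ all succeed with probability
at least $1-2^{1-l}$.

\emph{The winner.} If no round fails, consider a team that qualified in round
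$6$. If round $l$ fails, consider its first entrant. That team qualified in all
earlier rounds, and the gain of the first entrant during round $l$ is a stopped
Brownian increment, with expected absolute value at most $\sqrt{\Delta_l}$. A
team has $j$ members, and $\int_{I_l}u\le2^l\sqrt{8\Delta_l}$. Hence
\[
\E X^{(j)}_{\sigma^2}\ge\sum_{l\ge6}\Big((1-2^{1-l})\int_{I_l}u-3\sqrt{\Delta_l}\Big)
\ge\int u-9\sum_l\sqrt{\Delta_l}\ge D_j-C\Err_j ,
\]
where the last step uses Lemma~\ref{lem:perturb}(ii).

\emph{Completing the profile.} At time $\sigma^2$, for every $a$, at most
$n_S(a)$ clocks exceed $a$. So the $k$th largest clock is at most $S^{(k)}$. From
time $\sigma^2$ on, drive all instruments by one common Brownian motion, and stop
the one with the $k$th largest clock when its clock reaches $S^{(k)}$. No price falls by
more than the depth of the minimum of that Brownian motion over a period of length
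$\sigma^2$. The expected depth is at most $\sigma\le C\Err_j$.
\end{proof}

We can now verify the last example of the introduction. Let
$S^{(k)}=1/(2+2\ln k)$ and $\Lambda=\ln N\ge2$. On $[0,\frac12)$ the budget $\ell_1$
is within $2$ of $\min(\Lambda,\frac1{2a})$. For the latter budget
$u(a)=\min(\Lambda,1/a)$ is feasible, and $\int u=1+\ln(\Lambda/2)$. As in the
proof of Lemma~\ref{lem:D}(iii), every feasible $w$ has
\[
\int w\le\int\frac u2+\int\frac{w^2}{2u}
\le\frac12\int u+1+\int_{1/\Lambda}^{1/2}\frac{da}{2a}=\int u+\frac12 .
\]
So $D_1=\ln\ln N+O(1)$, and the minimax regret is
$\ln\ln N+O(\sqrt{\ln\ln\ln N})$.

This has a consequence for martingales. If $X$ is a continuous local martingale
and $\tau$ is a finite stopping time with $\E\sigma_\tau<\infty$, then
$\E G_\tau=0$, and Theorem~\ref{thm:upper} gives
\[
\E\max_iX^i_\tau\le\E\big[D_1(S_\tau)+C\Err_1(S_\tau)\big].
\]
Cox and van Winden~\cite[Theorem 1]{CvW24} prove for It\^o integrals that
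$\E\max_k|X^k_\tau|\le10\,\E\max_k\sqrt{(1+\ln k)S^k_\tau}$, where the
numbering of the instruments is fixed in advance. By the example and scaling, the best
constant $\kappa_N$ in the sorted version
$\E\max_iX^i_\tau\le\kappa_N\,\E\max_k\sqrt{(1+\ln k)S^{(k)}_\tau}$ is
$(\sqrt2+o(1))\ln\ln N$.

Finally, NormalHedge handles all quantiles at once, whereas our sharp bound is
for a chosen rank. For general profiles some loss is unavoidable.

\begin{theorem}
There is a strategy such that, with probability one, for all $t$ and $j$,
\[
R^{(j)}_t\le2D_j(S_t)+C\sigma_t\sqrt{\ln\big(4+\ln(N/j)\big)} .
\]
Conversely, fix $K\ge0$. If a strategy guarantees
$R^{(j)}_t\le KD_j(S_t)+B_N\sigma_t$ for all $t$ and $j$ in every market, then
$B_N\ge(1-o(1))\sqrt{\ln\ln N}$ as $N\to\infty$.
\end{theorem}

\begin{proof}
Apart from continuity, the proof of~(\ref{eqn:master}) used only two properties of $\omega$: that
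$1\le\omega(y)\le\sqrt{1+|y|}$, and that $\omega(y')\le\sqrt2\,\omega(y)$ when
$|y-y'|\le1$. So we may run ProfileHedge with $\omega\equiv1$ and $m=N$. Then
$h(y)=2y$ and $\lambda_k=2y_k+10$. For $k\ge j$ we have
$\ln(4+|z_k|)\le\ln(4+|z_j|)$, so the budget in~(\ref{eqn:master}) is at most
$2\ell_j+8\ln(4+\ln(N/j))+10$. Lemma~\ref{lem:D}(i) gives the upper bound.

For the converse, form $L=\lfloor\log_2N\rfloor$ teams of sizes
$1,2,\ldots,2^{L-1}$. In this order, let one team at a time follow a Brownian
motion for one unit of time. Freeze the market once a team ends its turn above
$\theta=\sqrt{\ln L}$, or after the last turn. Let $j$ be the size of the last team
that ran, which is random. Fewer than $2j$ instruments have moved, so at time $L$ we have
$\sigma=1$ and $D_j\le\sqrt{2\ln2}$. A team ends above $\theta$ with probability
$L^{-1/2-o(1)}$, so one of the first $L-1$ teams does so with probability
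$1-o(1)$. If none does, the gain of the last team has conditional mean zero. Hence
$\E X^{(j)}_L\ge(1-o(1))\theta$, while $\E G_L=0$.
\end{proof}

We have not tried to optimize the constants $C$. We do not know whether the
error term $\Err_j$ in Theorems~\ref{thm:upper} and~\ref{thm:lower} can be
replaced by $\sigma$.

\section{References}
Several ingredients come from earlier work. ProfileHedge follows a regularized
leader, and for equal clocks its regularizer is essentially the
root-logarithmic one of Negrea et al.~\cite{NBCOR21}. Giving each instrument its
own learning rate inside the regularizer is the idea
of~\cite{BDHN17,CLW21}. A convex hull formula of the same form
as~(\ref{eqn:formula}) gives the maximum of the continuous random energy
model~\cite{BK04}, and the same kind of constrained path problem governs branching random walks with
time-dependent variance~\cite{FZ12}. In those models the population branches,
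while in our tournament it is thinned. The change of measure along a tube in
Theorem~\ref{thm:lower} is a standard tool there.

\end{document}
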